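# Regularized Bundle Methods for Non-Convex Risks: A Short Proof of the Convergence Rate, and a Correction on Stationarity

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Do and Artières showed that their Non-convex Regularized Bundle Method (NRBM) brings its gap below $\epsilon$ in $O(1/\lambda\epsilon)$ iterations for every Lipschitz risk. We give a short proof, under the same hypothesis and with the same leading constant: evaluating two cutting planes at one point shows that the reciprocal of the gap grows by a constant at each iteration. We also reprove that a zero gap certifies stationarity. Their further claim, that all cluster points are stationary, is false under its stated hypotheses. We give a counterexample, and we prove the claim when the best solutions converge or the risk is piecewise smooth.

## 2. Introduction

We consider the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\tag{1}$$

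where $\lambda>0$ and the risk $R$ need be neither smooth nor convex. NRBM was introduced for this problem by Do and Artières (2012a) and analysed in a companion report (Do and Artières, 2012b), called *the report* below.

The main theorem of the report is the rate $O(1/\lambda\epsilon)$. Its proof follows the convex case (Teo et al., 2007; Smola et al., 2008). It dualizes a two-plane problem, estimates the coefficients of the dual, invokes a lemma on scalar quadratics, separates two regimes, and compares the resulting recursion with a differential equation. Our proof needs none of these steps.

The closest arguments are the primal analyses of convex bundle methods, which compare the gap with the step length (Liang and Monteiro, 2020; Liang, 2024, Proposition 2.3; Liao and Zheng, 2026, Section 3). We borrow that idea, as well as the standard device of taking reciprocals (see Nesterov, 2004). Those works use models lying below the objective, and the last two conclude with a weighted summation and a separate lemma on an implicit recursion, respectively. Here the two planes bound one and the same quantity, so the reciprocals telescope directly, through descent steps as well as null steps.

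Theorems 4.1–4.3 below prove the report's theorems with the same numbers at full strength. The report's Theorem 4.4 cannot be proved as stated. Our Theorem 4.4 adds a hypothesis, and Theorem 4.5 shows that some addition is necessary. We do not treat the line search variants.

Section 3 describes the method. The proof of the rate consists of Lemma 4.1 and Theorem 4.1, and the remaining sections concern stationarity only.

## 3. Non-Convex Regularized Bundle Method (NRBM)

### 3.1 Notations

Throughout, $d(x,y)=\frac\lambda2\|x-y\|^2$ and $\partial$ is the Clarke subdifferential. A point $x$ is *stationary* if $0\in\partial f(x)$.

**Current and best solutions.** The point examined at iteration $t$ is $w_t$. The best solution $w_t^*$ is whichever of $w_{t-1}^*$ and $w_t$ has the smaller value of $f$, with $w_1^*=w_1$.

**Cutting planes.** A plane is a triple $(a,b,s)$, made of an affine function $c(w)=\langle a,w\rangle+b$ and a locality measure $s\ge0$. The *raw* plane at $w_t$ has a normal $a_{w_t}\in\partial R(w_t)$ and takes the value $R(w_t)$ at $w_t$. The plane actually added at iteration $j$ has normal $a_j$, and its state at iteration $t$ is written $c_j^t$, $s_j^t$. The updates below give

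$$s_j^t=d(w_j,w_j^*)+\sum_{l=j+1}^t d(w_l^*,w_{l-1}^*).\tag{2}$$

**Approximated problem.** To each plane of the bundle $\mathbb B_t$ we attach the quadratic

$$q(w)=\frac\lambda2\|w\|^2+c(w)-f(w_t^*),$$

which carries the same indices as $c$. The next solution and the gap are

$$w_{t+1}=\operatorname*{argmin}_w\ \max_{\mathbb B_t}q(w),\qquad gap_t=-\max_{\mathbb B_t}q(w_{t+1}).\tag{3}$$

Expanding $q$ around any point $y$ gives

$$q(w)=q(y)+\langle\lambda y+a,\,w-y\rangle+d(w,y).\tag{4}$$

**Aggregation cutting plane.** Optimality of $w_{t+1}$ means that $-\lambda w_{t+1}$ is a convex combination of the normals of the planes attaining the maximum there. The aggregated plane $(\tilde a_t,\tilde b_t^t,\tilde s_t^t)$ is the same combination of their triples. Thus $\tilde a_t=-\lambda w_{t+1}$, and by (4),

$$\tilde q_t^t(w)=d(w,w_{t+1})-gap_t.\tag{5}$$

### 3.2 Algorithm

The bundle $\mathbb B_1$ consists of the raw plane at $w_1$, with $s=0$. For $t\ge2$, the bundle $\mathbb B_t$ inherits the planes added earlier and the aggregated plane of iteration $t-1$. It is then updated in one of two ways.

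**Descent step** ($w_t^*=w_t\ne w_{t-1}^*$). For each inherited plane, increase $s$ by $d(w_t,w_{t-1}^*)$, then replace $b$ by $\min\{b,\ R(w_t)-\langle a,w_t\rangle-s\}$. Equivalently, shift its quadratic by a constant so that

$$q^t(w_t)=\min\{\,q^{t-1}(w_t)+f(w_{t-1}^*)-f(w_t),\ -s^t\,\}.\tag{6}$$

Add the raw plane at $w_t$, with $s=0$.

**Null step** ($w_t^*=w_{t-1}^*$). Leave the inherited planes unchanged. Put $s_t^t=d(w_t,w_t^*)$ and

$$U=R(w_t^*)-\langle a_{w_t},w_t^*\rangle-s_t^t,\qquad L=f(w_t^*)-\frac\lambda2\|w_t\|^2-\langle a_{w_t},w_t\rangle.\tag{7}$$

Add one plane, with locality measure $s_t^t$, chosen as follows.

1. If the raw offset is at most $U$, take the raw plane.¹
2. Otherwise, if $L\le U$, take the normal $a_{w_t}$ and an offset in $[L,U]$.
3. Otherwise (*NullStep2*), take $a_t=-\lambda w_t^*$ and the offset $f(w_t^*)-\frac\lambda2\|w_t\|^2-\langle a_t,w_t\rangle$.

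The algorithm then solves (3), aggregates, and returns $w_t^*$ if $gap_t<\epsilon$. Statements about infinite sequences refer to the run without this stopping test.

In the limited memory variant, any planes other than the new one and the aggregated one may be discarded. Theorems 4.1–4.3 and 4.4(a) also cover that variant.

¹ Algorithm 2 of the report prints the two branches of this test in the opposite order. We use the order required by the report's condition (6) and by its proofs.

## 4. Convergence analysis for NRBM

After stating the assumptions, we record the invariants of the bundle (Section 4.2) and deduce the rate (Section 4.3). Section 4.4 treats stationarity, and Section 4.5 gives the counterexample.

### 4.1 Assumptions

The report makes two assumptions.

- **H1**: $R$ is $G$-Lipschitz.
- **H2**: NullStep2 occurs only finitely often.

We assume H1 throughout and put $\bar G=\max(G,\lambda\|w_1\|)$. H2 is needed only in Theorem 4.4.

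We use the following standard facts (Clarke, 1983, Chapter 2). The set $\partial R(w)$ is nonempty, convex, compact and contained in the ball of radius $G$. The map $\partial R$ is upper semicontinuous, and $\partial f(w)=\lambda w+\partial R(w)$. Finally, $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and these points may be required to avoid any given null set.

### 4.2 Preliminary results

The following invariants all appear in the report. In terms of the quadratics $q$ they can be read off the algorithm.

**Lemma 4.1** *At every iteration $t$:*

*(i) each plane of $\mathbb B_t$ satisfies $q(w_t^*)\le-s$;*

*(ii) the new plane satisfies $q_t^t(w_t)\ge0$;*

*(iii) $\lambda w_t$ and all normals have norm at most $\bar G$.*

*Consequently,*

$$\tilde s_t^t+d(w_t^*,w_{t+1})\le gap_t.\tag{8}$$

**Proof** We use induction on $t$. Property (i) survives convex combinations and null steps, and (6) enforces it at descent steps. So only the new plane needs checking.

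At $t=1$ and at descent steps, $q_t^t(w_t)=0=s_t^t$. At a null step with normal $a_{w_t}$, (i) says $b\le U$ and (ii) says $b\ge L$. This settles case 2, and also case 1, because the raw plane has $q(w_t)=f(w_t)-f(w_t^*)\ge0$. In case 3, $q_t^t(w)=d(w,w_t^*)-d(w_t,w_t^*)$, so both properties hold with equality.

For (iii), a new normal is a subgradient of $R$ or equals $-\lambda w_t^*$, and $-\lambda w_{t+1}=\tilde a_t$ is a convex combination of normals. Finally, (8) is (i) for the aggregated plane (5). ■

### 4.3 Convergence Rate

**Theorem 4.1** *Under H1, the gap is nonincreasing and*

$$gap_t\le\frac{8\bar G^2}{\lambda(t+3)}\qquad(t\ge1).\tag{9}$$

*In particular, $gap_t<\epsilon$ as soon as $t>8\bar G^2/(\lambda\epsilon)-3$.*

**Proof** Let $t\ge2$, and put $\delta=\|w_{t+1}-w_t\|$ and $u=gap_t+\frac\lambda2\delta^2$. Each plane of $\mathbb B_t$ has $q(w_{t+1})\le-gap_t$. By (4), this reads

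$$u\le-q(w_t)-\langle\lambda w_t+a,\ w_{t+1}-w_t\rangle.\tag{10}$$

For the new plane, (10) and Lemma 4.1(ii)–(iii) give $u\le2\bar G\delta$.

For the inherited aggregated plane, $\lambda w_t+a=0$, and before the update $q(w_t)=-gap_{t-1}$ by (5). The update does not lower this value. Indeed, a null step leaves it alone, and in (6) we have $f(w_{t-1}^*)\ge f(w_t)$ and, by (8),
$$\tilde s_{t-1}^t=\tilde s_{t-1}^{t-1}+d(w_{t-1}^*,w_t)\le gap_{t-1}.$$
So (10) gives $u\le gap_{t-1}$.

Thus $gap_t\le u\le gap_{t-1}$, and if $gap_t>0$,

$$\frac1{gap_t}-\frac1{gap_{t-1}}\ \ge\ \frac1{gap_t}-\frac1u\ =\ \frac{\lambda\delta^2}{2u\,gap_t}\ \ge\ \frac{\lambda\delta^2}{2u^2}\ \ge\ \frac\lambda{8\bar G^2}.$$

Since $gap_1=d(w_1,w_2)\le2\bar G^2/\lambda$, summing these inequalities gives (9). ■

### 4.4 Stationary Solution

A descent step adds the same amount to every inherited locality measure. Hence, by induction, there are convex weights $\beta_j$, depending on $t$, such that

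$$(\tilde a_t,\tilde s_t^t)=\sum_{j\le t}\beta_j\,(a_j,s_j^t).\tag{11}$$

The report combines this observation with Carathéodory's theorem and nested subsequences. We use a separating hyperplane instead.

Given $x$ and $\rho>0$, call iteration $j$ *foreign* if it is a NullStep2 or if $\|w_j-x\|>\rho$.

**Lemma 4.2** *Suppose $x$ is not stationary. There is $\theta>0$ such that, for all sufficiently small $\rho$:*

*(i) if $\|w_{t+1}-x\|\le\rho$, then $\theta s_j^t\le gap_t$ for some foreign $j\le t$;*

*(ii) if $j$ is foreign and $s_j^t=0$, then $w_t^*=w_j\ne x$.*

**Proof** Separate $0$ strictly from $\partial f(x)$ and use upper semicontinuity. This gives a unit vector $e$ and $\eta>0$ such that, for small $\rho$, we have $\langle e,\lambda y+a\rangle\ge\eta$ whenever $y,y'$ lie within $\rho$ of $x$ and $a\in\partial R(y')$.

By (11), $\sum_j\beta_j\langle e,\lambda w_{t+1}+a_j\rangle=0$. The inner product is at least $-2\bar G$ for foreign $j$, and at least $\eta$ for the others. So the foreign iterations carry total weight at least $\theta=\eta/(\eta+2\bar G)$. Since $\sum_j\beta_js_j^t\le gap_t$ by (8), part (i) follows.

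For (ii), equation (2) gives $w_j=w_j^*=w_t^*$. Iteration $j$ is then not a NullStep2, since $w_j=w_j^*$ makes $L=U$. Hence $\|w_j-x\|>\rho$. ■

**Theorem 4.2** *If $gap_t=0$, then $w_{t+1}=w_t^*$ and this point is stationary.*

**Proof** The equality follows from (8). If $x=w_t^*$ were not stationary, Lemma 4.2(i) would give a foreign $j$ with $s_j^t=0$, contradicting Lemma 4.2(ii). ■

**Theorem 4.3** *In an infinite run, $(w_t)$ and $(w_t^*)$ have the same nonempty set of cluster points.*

**Proof** Both sequences are bounded by Lemma 4.1(iii), and $w_{t+1}-w_t^*\to0$ by (8) and (9). ■

The report asserts that H1 and H2 make all these cluster points stationary. Its equation (45) uses $s_j^t$ as an upper bound on the squared distance from $w_j$ to $w_t^*$. But (2) is a sum of squares, and after $n$ equal steps along a line it is only $d(w_j,w_t^*)/n$. The conclusion can nevertheless be recovered in two cases. The second uses the following assumption.

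- **H3**: There are functions $R_1,\dots,R_N$ on $\mathbb R^D$, with locally Lipschitz gradients, such that each pair $(R(w_t),a_{w_t})$ equals $(R_m(w_t),\nabla R_m(w_t))$ for some $m$.

For example, H3 holds for finite sums, maxima and minima of $C^2$ functions, when the subgradient used is the gradient of an active piece.

**Theorem 4.4** *Assume H1 and H2, and let $x$ be a cluster point of $(w_t^*)$. Then $x$ is stationary if (a) $(w_t^*)$ converges, or (b) H3 holds and the full bundle is kept.*

**Proof** Suppose that $x$ is not stationary, and take $\theta,\rho$ from Lemma 4.2.

(a) Here $w_t\to x$, so by H2 only finitely many iterations are foreign. One of them, $j$, satisfies $\theta s_j^t\le gap_t$ for infinitely many $t$. As $s_j^t$ is nondecreasing in $t$ and $gap_t\to0$, we get $s_j^t=0$ for all $t\ge j$. Then $w_t^*=w_j\neq x$ for all $t\ge j$, a contradiction.

(b) We show that each return to $x$ costs a fixed decrease of $f$, a type of argument going back to Nurminskii (1973). By (a) we may assume that $w_t\not\to x$. Shrink $\rho$ so that $\|w_t-x\|>\rho$ infinitely often.

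Let $t\to\infty$ along a subsequence with $w_t^*\to x$. Let $k\le t$ be the last foreign iteration, so that $k\to\infty$. Let $n$ be the number of descent steps in $(k,t]$, and put $S=\sum_{l=k+1}^td(w_l^*,w_{l-1}^*)$.

Every foreign $j\le t$ has $s_j^t\ge S$. Moreover, H2 and $w_k-w_k^*\to0$ give $\|w_k^*-w_t^*\|\ge\rho/2$ for large $t$. Lemma 4.2(i) and the Cauchy–Schwarz inequality therefore yield

$$\theta S\le gap_t\to0,\qquad nS\ge\lambda\rho^2/8.\tag{12}$$

Form $\lfloor n/(N+1)\rfloor$ disjoint blocks of $N+1$ successive descent steps in $(k,t]$. Each block contains two iterations $i<j$ that use the same $R_m$, and $d(w_i,w_j)\le Ns_i^j$ by Cauchy–Schwarz. The iterates are bounded, so H3 gives a constant $K$, independent of $i,j,t$, with

$$q_i^i(w_j)\ge f(w_j)-f(w_i)-KNs_i^j.$$

At a descent step $l$ with $i<l<j$, we have $q_i^{l-1}(w_l)\le-gap_{l-1}\le0$. So (6) lowers the quadratic of plane $i$ by at most $s_i^l\le s_i^j$. It follows that $q_i^{j-1}\ge q_i^i-Ns_i^j$. Since $q_i^{j-1}(w_j)\le-gap_{j-1}\le-gap_t\le-\theta S$, we obtain

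$$f(w_i)-f(w_j)\ge\theta S-(K+1)Ns_i^j.$$

The quantities $s_i^j$ of the different blocks add up to at most $S$. Hence

$$f(w_k^*)-f(w_t^*)\ge\Big\lfloor\frac n{N+1}\Big\rfloor\theta S-(K+1)NS.$$

By (12), the right side has a positive lower limit. The left side tends to $0$, because $f(w_t^*)$ decreases to $f(x)$. This is a contradiction. ■

### 4.5 A Non-Stationary Cluster Point

Lipschitz functions on which the subgradient method has non-stationary cluster points were constructed by Daniilidis and Drusvyatskiy (2019) and Ríos-Zertuche (2020). Our example is in the same spirit, but it must also control every plane kept in the bundle.

**Theorem 4.5** *For $D=2$ and $\lambda=1$, there is a Lipschitz risk $R$ on which NRBM, with the full bundle and $w_1=0$, makes only descent steps and has the non-stationary cluster point $x=(\frac12,\frac12)$. In particular, H1 and H2 hold. Moreover, $R$ is affine near each iterate, so no choice of subgradient is involved.*

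**Proof** We prescribe a trajectory, fit a risk to it, and check that NRBM follows it.

*The trajectory.* For $n\ge0$, let

$$r_n=\frac n{n+1},\qquad z_n=r_n\Big(\cos\frac{n\pi}2,\ \sin\frac{n\pi}2\Big),\qquad e_n=z_{n+1}-z_n.$$

Along the polygonal spiral $z_0z_1z_2\cdots$, the norm $\|\cdot\|_1$ increases strictly to $1$.

For $1\le m\le n$, the product $\langle z_m,e_n\rangle$ is negative only if $m\equiv n$ or $m\equiv n-1 \pmod 4$. It then equals $-r_mr_n$ or $-r_mr_{n+1}$, respectively. Since $r_{n-1}r_{n+1}\le r_n^2$, it is always at least $-r_n^2=\langle z_n,e_n\rangle$. Thus

$$\langle z_{n+1}-z_m,e_n\rangle\le\|e_n\|^2\qquad(1\le m\le n).\tag{13}$$

Set $w_1=0$, $a_1=-z_1$ and $w_2=z_1$. Suppose that $w_{k+1}=z_n$ and $a_k=-z_n$. For $t=k+1,k+2,\dots$, until $z_{n+1}$ is reached, set

$$a_t=-z_{n+1},\qquad\sigma_t=\sum_{l=k+1}^{t}d(w_l,w_{l-1}),\qquad w_{t+1}=w_t+\tau_te_n.$$

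Here $\tau_t=\sigma_t/\|e_n\|^2$, except that a step which would pass $z_{n+1}$ is shortened to end there. As $\sigma_t\ge\sigma_{k+1}>0$, each side takes finitely many steps.

*The risk.* Let $R_0(w)=-\|w\|_1-\frac12\min(\|w\|^2,4)$, which is Lipschitz. Since $\|w_t\|_1$ increases strictly, we can choose disjoint closed discs $D_t\subset\{\|w\|_1<1\}$ with centres $w_t$ and positive radii $\rho_t\to0$. Outside the discs put $R=R_0$. On $D_t$, let $R$ be the median of the three functions

$$R_0(w)\pm\tfrac12\big(\rho_t-\|w-w_t\|\big),\qquad \ell_t(w)=R_0(w_t)+\langle a_t,w-w_t\rangle.$$

The median equals $R_0$ on the boundary of $D_t$. So $R-R_0$ is a sum of uniformly Lipschitz functions with disjoint supports, and $R$ is Lipschitz. Near $w_t$ we have $R=\ell_t$. Hence $\partial R(w_t)=\{a_t\}$, and $f(w_t)=-\|w_t\|_1$ is strictly decreasing.

*The run.* The first iteration produces $-a_1=w_2$. Suppose NRBM has produced $w_1,\dots,w_t$, where $t\ge2$, and let $n,k$ be as in the definition of $w_{t+1}$. All steps so far are descent steps, so $s_k^t=\sigma_t$. Write $y=w_t+\tau_te_n$. We must show that $y$ solves (3).

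By Lemma 4.1(i), every plane of $\mathbb B_t$ satisfies

$$q(y)-q_t^t(y)=q(w_t)+\tau_t\langle a-a_t,e_n\rangle\le-s+\tau_t\langle a-a_t,e_n\rangle.\tag{14}$$

The right side is nonpositive in every case.

- For a plane $j>k$, we have $a_j=a_t$.
- For a plane $j\le k$, (13) bounds it by $-s_j^t+\sigma_t\le0$.
- For the aggregated plane, it is a convex combination of these values, by (11).

So the new plane attains the maximum at $y$. If $y=z_{n+1}=-a_t$, this already makes $y$ optimal.

Otherwise $\tau_t\|e_n\|^2=s_k^t$. We claim that $q_k^l(w_l)=-s_k^l$ for $k\le l\le t$. This is clear for $l=k$. Up to a constant, the quadratic of plane $k$ is $d(\cdot,z_n)$. From $w_{l-1}$ to $w_l$ this function drops by exactly $d(w_l,w_{l-1})$ if $l=k+1$, and it increases if $l>k+1$. Inductively, $q_k^{l-1}(w_l)\ge-s_k^l$, and (6) gives the claim.

Since $a_k-a_t=e_n$, the equality in (14) now shows that plane $k$ also attains the maximum at $y$. As $y$ is a convex combination of $-a_k$ and $-a_t$, it is optimal.

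*The cluster point.* By (8) and (9), the gaps are all positive and the step lengths tend to $0$. The sides with $n\equiv0\pmod4$ tend to the segment from $(1,0)$ to $(0,1)$. Its midpoint $x$ is therefore a cluster point of $w_t^*=w_t$.

Let $\partial_2$ denote the derivative in the second coordinate. Near $x$, the function $\frac12\|w\|^2+R_0(w)=-\|w\|_1$ has $\partial_2=-1$. The terms $\pm\frac12(\rho_t-\|w-w_t\|)$ change this by at most $\frac12$. A disc meeting a sufficiently small neighbourhood of $x$ has $t$ large and $w_t$ close to $x$, hence $a_t$ close to $(0,-1)$. On such a disc, $\frac12\|w\|^2+\ell_t(w)$ has $\partial_2$ close to $-\frac12$.

The discs accumulate only on the curve $\|w\|_1=1$. This curve and the boundaries of the discs form a null set. Within each disc, the gradient of the median is almost everywhere the gradient of one of its three arguments. Hence $\partial_2f\le-\frac14$ almost everywhere near $x$. Every element of $\partial f(x)$ thus has second coordinate at most $-\frac14$, and $x$ is not stationary. ■

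## References

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. arXiv:1910.13604, 2019.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non-convex risks. *Journal of Machine Learning Research*, 13:3539–3583, 2012a.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non convex risks: Additional material to the JMLR paper. Internal report, LIP6–UPMC, November 2012b.

J. Liang. Primal-dual proximal bundle and conditional gradient methods for convex problems. arXiv:2412.00585, 2024.

J. Liang and R. D. C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. arXiv:2003.11457, 2020.

F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: Improved rates under Hölder smoothness. arXiv:2609.15806, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

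E. A. Nurminskii. The quasigradient method for the solving of the nonlinear programming problems. *Cybernetics*, 9:145–150, 1973.

R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

A. Smola, S. V. N. Vishwanathan, and Q. Le. Bundle methods for machine learning. In *NIPS 20*, pages 1377–1384, 2008.

C. H. Teo, Q. V. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. In *KDD '07*, pages 727–736, 2007.
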